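# Matching upper and lower bounds for the MHSS iteration count on individual complex symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the modified Hermitian and skew-Hermitian splitting (MHSS) iteration, with a fixed parameter $\alpha>0$ and exact inner solves, for $(W+\mathrm iT)x=b$. Here $W$ is real symmetric positive definite and $T$ is real symmetric positive semidefinite. For every such system and every $\alpha$, the number of steps needed to halve every initial error, in the norm in which the method contracts, lies between $1/(14\delta)$ and $3/\delta$. The number $\delta$ is given by a family of real symmetric eigenvalue problems, and no commutativity is assumed. Consequently, replacing $W$ and $T$ by matrices spectrally equivalent to them within a factor $t$, or changing $\alpha$ by a factor $t$, changes this count by a factor of at most $42t$. The same $\delta$ determines the worst asymptotic rate over relative perturbations of size $\eta\le1$, up to a factor logarithmic in $1/\eta$ whose order is sharp. By contrast, minimizing the unperturbed spectral radius can multiply the count by a factor proportional to the dimension.

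**Keywords** Complex symmetric matrix · MHSS iteration · Lower bound · Spectral equivalence · Optimal parameter

**Mathematics Subject Classification** 65F10 · 15A60 · 47A10

## 1 Introduction

This paper concerns the linear system

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1}$$

in which $W$ and $T$ are real and symmetric, $W\succ0$ and $T\succeq0$. These assumptions hold throughout. The symbol $\preceq$ denotes the Loewner order, $\|\cdot\|$ the Euclidean norm and $\rho(\cdot)$ the spectral radius.

Bai, Benzi and Chen [1] modified the HSS iteration of [5] so that only real positive definite matrices have to be inverted.

**The MHSS iteration method.** Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k\ge0$ solve

$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\mathrm iT)x^{(k)}+b,\\(\alpha I+T)x^{(k+1)}=(\alpha I+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

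The iteration matrix is $M(\alpha)=(\alpha I+T)^{-1}F_WF_T(\alpha I+T)$, where

$$F_W=(\alpha I+\mathrm iW)(\alpha I+W)^{-1},\qquad F_T=(\alpha I-\mathrm iT)(\alpha I+T)^{-1}.$$

The convergence proof in [1, Theorem 2.1] gives

$$\rho(M(\alpha))\le\|F_WF_T\|\le\sigma(\alpha):=\max_{\lambda\in\mathrm{sp}(W)}\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}<1.\tag{2}$$

Thus the error contracts in the norm $\|x\|_\alpha=\|(\alpha I+T)x\|$. We define the *iteration count*

$$N(\alpha)=\min\{k:\ \|(F_WF_T)^k\|\le\tfrac12\}.$$

It is the number of steps needed to halve every initial error in this norm.

The authors of [1] point out that minimizing $\sigma(\alpha)$ is not the same as minimizing $\rho(M(\alpha))$, and that the latter is difficult. Their experiments use empirically tuned parameters and examine the sensitivity to $\alpha$. This leaves two questions. How far can (2) be improved *for a given system*? How much can be gained by tuning $\alpha$?

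Optimal HSS parameters are known for certain block matrices [3], and there are practical selection rules [8]. For positive semidefinite problems, convergence of HSS is characterized in [4]. The preconditioned MHSS method [2] has a bound of type (2) for the transformed matrices. For related operator splittings there are contraction factors that are tight over classes of problems [7, 12], and an exact rate for each pair of subspaces [6]. To our knowledge, no estimate for MHSS has been shown to be sharp, up to absolute constants, on every noncommuting pair $(W,T)$. The one-step norm in (2) does not have this property; see Example 4.1.

We give such an estimate, in terms of a variational quantity $\delta(\alpha)$ defined in (3) below. The results are as follows.

* The count satisfies $1/(14\delta(\alpha))\le N(\alpha)\le3/\delta(\alpha)$ for every $W,T,\alpha$.
* Up to constants, $N(\alpha)$ depends only on the spectral equivalence classes of $W$ and $T$. In particular, $N(\beta)\le42\max\{\beta/\alpha,\alpha/\beta\}N(\alpha)$. HSS obeys no inequality of this kind.
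* Always $\rho(M(\alpha))\le e^{-\delta(\alpha)}$. For $0<\eta\le1$, some real symmetric perturbation of $W$ and $T$ of relative size $\eta$ gives a spectral radius of at least $e^{-7\delta(\alpha)\log(13/\eta)}$. The order of the logarithm is sharp.
* A parameter minimizing $\rho(M(\alpha))$ has a count at most $14n$ times the best one, and a loss of order $n$ can occur.

The principle that a resolvent bound controls the decay of a contraction is known. Wei [16] proved a sharp version for semigroups, and our Lemma 2.3 is a discrete relative of his theorem. It is also well known that eigenvalues of nonnormal matrices can mislead [15]. The main new step is Lemma 2.2. It converts the relevant resolvent of the MHSS iteration into a sum of four nonnegative quadratic forms, each monotone in $W$ or in $T$.

Section 2 treats the iteration count and Sect. 3 the spectral radius. Section 4 contains the examples, and Sect. 5 some closing remarks.

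## 2 The MHSS iteration count

For a real symmetric $S\succeq0$ and $v\in\mathbb C^n$, write

$$S[v]=v^*Sv,\qquad S^{-1}[v]=\sup_y\,(2\operatorname{Re}y^*v-S[y]).$$

Thus $S^{-1}[v]=v^*S^\dagger v$ if $v$ is in the range of $S$, and $S^{-1}[v]=+\infty$ otherwise.

An *ellipse* is a function $w(t)=a\cos t+c\sin t$ with $a,c\in\mathbb R^n$. We set $\|w\|^2=\|a\|^2+\|c\|^2$ and

$$J_S(w,t)=\alpha^{-1}S[w(t)]+\alpha\,S^{-1}[w(t+\pi/4)].$$

Define

$$\delta(\alpha)=\min\{J_T(w,0)+J_W(w,\theta):\ \|w\|=1,\ \theta\in\mathbb R\}.\tag{3}$$

This number is finite, since one may take $w(\pi/4)=0$. The minimum is attained by lower semicontinuity and periodicity. Allowing complex $a,c$ does not change it, because all the forms split over real and imaginary parts.

When $T\succ0$, let $Q_t$ be the orthogonal projector of $\mathbb R^2$ onto $(\cos t,\sin t)^T$. Then

$$\delta(\alpha)=\min_{0\le\theta\le\pi}\lambda_{\min}\Big(\alpha^{-1}(Q_0\otimes T+Q_\theta\otimes W)+\alpha\,(Q_{\pi/4}\otimes T^{-1}+Q_{\theta+\pi/4}\otimes W^{-1})\Big).$$

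For $t\ge1$, a real symmetric pair $(W',T')$ is called *$t$-equivalent* to $(W,T)$ if

$$t^{-1}W\preceq W'\preceq tW,\qquad t^{-1}T\preceq T'\preceq tT.$$

Primes will mark quantities belonging to such a pair. We also put $Z_S=\alpha S(\alpha^2I+S^2)^{-1}$.

**Lemma 2.1** *(i) For $t$-equivalent pairs, $t^{-1}\delta(\alpha)\le\delta'(\alpha)\le t\delta(\alpha)$. Moreover, $\delta(\beta)\le\max\{\beta/\alpha,\alpha/\beta\}\,\delta(\alpha)$ for all $\alpha,\beta>0$.*

*(ii) We have $\delta(\alpha)\ge\frac12\lambda_{\min}(Z_W+Z_T)>0$. If $WT=TW$, then also $\delta(\alpha)\le\lambda_{\min}(Z_W+Z_T)$.*

*Proof* In (i), each of the four terms in (3) changes by a factor of at most $t$, or at most $\max\{\beta/\alpha,\alpha/\beta\}$, respectively.

For (ii), first let $S=s>0$ be a scalar. Then $J_s(w,t)$ is a quadratic form in $(a,c)\in\mathbb R^2$ with determinant $\sin^2(\pi/4)=1/2$ and trace $1/Z_s$. Its minimum on the unit circle therefore lies in $[Z_s/2,Z_s]$. This is also true for $s=0$. Diagonalizing a general $S$ gives

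$$J_S(w,t)\ge\tfrac12(Z_S[a]+Z_S[c]),$$

which proves the lower bound.

If $W$ and $T$ commute, take $w(t)=e\cos(t-t_0)$, where $e$ is a common unit eigenvector. The two summands in (3) can then be minimized independently, by choosing first $t_0$ and then $\theta$. This gives the upper bound. □

Since $\sigma(\alpha)^{-2}=1+2\lambda_{\min}(Z_W)$, part (ii) implies $\delta(\alpha)\ge-\frac12\log\sigma(\alpha)$. Estimates in terms of $\delta$ will thus contain (2), up to a constant in the exponent.

We next write the two half-steps as one linear map. Put $D_S=(2\alpha S)^{1/2}(\alpha I+S)^{-1}$ and

$$\mathcal F=\begin{pmatrix}F_T&0\\0&F_W\end{pmatrix},\quad\mathcal D=\begin{pmatrix}D_T&0\\0&D_W\end{pmatrix},\quad\Pi=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad\mathcal M=\Pi\mathcal F.$$

The matrix $\mathcal F$ is normal and complex symmetric, with singular values in $[1/\sqrt2,1]$. It commutes with the real symmetric matrix $\mathcal D$, and

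$$\mathcal F^*\mathcal F+\mathcal D^2=I.\tag{4}$$

The matrix $\mathcal M^2$ is block diagonal, and its blocks $F_WF_T$ and $F_TF_W$ are transposes of each other. Hence

$$\|\mathcal M^{2k}\|=\|(F_WF_T)^k\|,\qquad\rho(\mathcal M)^2=\rho(M(\alpha))\in[\tfrac12,1).\tag{5}$$

For $|z|>\rho(\mathcal M)$ define

$$\Phi(z)=(z\Pi-\mathcal F)^{-1}\mathcal D,\qquad\text{and set}\qquad\tau=\tau(\alpha)=\max_{|z|=1}\|\Phi(z)\|^2.$$

All these quantities, as well as $\delta$ and $N$, depend only on $W/\alpha$ and $T/\alpha$.

**Lemma 2.2** *For every $\alpha>0$,*

$$2-\sqrt2\le\tau(\alpha)\,\delta(\alpha)\le2+\sqrt2.$$

*Proof* We may take $\alpha=1$. By definition, $1/\tau$ is the infimum of $\|f\|^2/\|h\|^2$ over all solutions of

$$(z\Pi-\mathcal F)h=\mathcal Df,\qquad h\ne0,\quad z=e^{\mathrm i\theta}.\tag{6}$$

Fix $\theta$ and write $h=(u,\bar zv)$ and $f=(f_1,f_2)$. Define $x,p,y,q\in\mathbb C^n$ by

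$$x+p=u,\qquad x-\mathrm ip=v=y+q,\qquad y+\mathrm iq=z^2u.\tag{7}$$

Consider the complex ellipse

$$w(t)=\tfrac12\big(e^{\mathrm i(t+\pi/4)}u+e^{-\mathrm i(t+\pi/4)}v\big).$$

The map $h\mapsto w$ is a bijection onto the complex ellipses, and $\|h\|^2=2\|w\|^2$. Solving (7) gives

$$x=\sqrt2\,w(0),\qquad p=\sqrt2\,e^{-3\pi\mathrm i/4}w(\pi/4),$$

$$y=\sqrt2\,z\,w(\theta),\qquad q=\sqrt2\,z\,e^{3\pi\mathrm i/4}w(\theta+\pi/4).$$

Consequently,

$$d:=T[x]+T^{-1}[p]+W[y]+W^{-1}[q]=2\big(J_T(w,0)+J_W(w,\theta)\big).\tag{8}$$

Multiply the first block row of (6) by $I+T$ and the second by $z(I+W)$. The rows become

$$\sqrt2\,T^{1/2}f_1=(1+\mathrm i)(Tx-p),\qquad\sqrt2\,z\,W^{1/2}f_2=(1-\mathrm i)(Wy-q).$$

They can be solved for $f$ exactly when $p$ is in the range of $T$, that is, when $d<\infty$. In that case

$$\min\|f\|^2=T^{-1}[Tx-p]+W^{-1}[Wy-q]=d-2\operatorname{Re}(x^*p+y^*q).\tag{9}$$

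It remains to show that the last term cannot cancel $d$. From (7),

$$\|u\|^2-\|v\|^2=2\operatorname{Re}\big((1+\mathrm i)x^*p\big),\qquad\|v\|^2-\|u\|^2=2\operatorname{Re}\big((1-\mathrm i)y^*q\big).$$

The two right-hand sides sum to zero, so

$$2\operatorname{Re}(x^*p+y^*q)=\operatorname{Re}\big((1-\mathrm i)x^*p+(1+\mathrm i)y^*q\big).$$

We have $2|x^*p|\le T[x]+T^{-1}[p]$, and similarly for $y^*q$. The last display therefore has modulus at most $d/\sqrt2$. Thus (9) lies between $(1-1/\sqrt2)d$ and $(1+1/\sqrt2)d$.

Divide by $\|h\|^2$, use (8), and take infima over $h$ and $\theta$. This gives

$$(1-1/\sqrt2)\,\delta\le1/\tau\le(1+1/\sqrt2)\,\delta,$$

which is the assertion. □

**Lemma 2.3** *Let $r=\rho(\mathcal M)$. Then*

$$\frac{1+r}{1-r}\le\tau\le2n\,\frac{1+r}{1-r},\qquad\frac\tau8\le N(\alpha)\le\frac{7\tau}8.\tag{10}$$

*Proof* By (4), $\Pi\mathcal D^2\Pi=I-\mathcal M\mathcal M^*$. Hence, for $|z|=1$, the matrix $P(z)=\Phi(z)\Phi(z)^*$ is the Poisson kernel of $\mathcal M$:

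$$P(z)=(I-\bar z\mathcal M)^{-1}+(I-z\mathcal M^*)^{-1}-I=I+\sum_{j\ge1}\big(\bar z^j\mathcal M^j+z^j\mathcal M^{*j}\big).$$

It is positive semidefinite, and $\tau=\max_{|z|=1}\lambda_{\max}(P(z))$.

Let $h$ be a unit eigenvector of $\mathcal M$ for an eigenvalue $rz$ with $|z|=1$. Then $h^*P(z)h=(1+r)/(1-r)$. Also, summing over the eigenvalues of $\mathcal M$ gives $\operatorname{tr}P(z)\le2n(1+r)/(1-r)$ on the whole circle. This proves the first pair of inequalities. Since $r\ge1/\sqrt2$, it also shows that $\tau>4$.

Next choose $z$ and a unit vector $h$ with $h^*P(z)h=\tau$. Then $\|(I-\bar z\mathcal M)^{-1}\|\ge\tau/2$. So there is a unit vector $g$ with $\|g-\bar z\mathcal Mg\|\le2/\tau$. Because $\|\mathcal M\|\le1$, telescoping gives $\|\mathcal M^{2k}g\|\ge1-4k/\tau$. By (5), $N(\alpha)\ge\tau/8$.

For the upper bound, take any unit vector $h$. Put $a_j=\|\mathcal M^jh\|^2$, so that $1=a_0\ge a_1\ge\cdots$, and let $\psi(z)=\sum_{j=0}^m\bar z^j\mathcal M^jh$. Average the inequality $\psi^*P\psi\le\tau\|\psi\|^2$ over the unit circle. The term with indices $j,l$ on the left contributes $a_{\max\{j,l\}}$. Therefore

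$$\sum_{j=0}^m(2j+1-\tau)a_j\le0.$$

Summation by parts turns the left side into

$$(m+1)(m+1-\tau)a_m+\sum_{l=1}^ml(l-\tau)(a_{l-1}-a_l).$$

Since $l(l-\tau)\ge-\tau^2/4$, we obtain

$$(m+1-\tau/2)^2a_m\le\tau^2/4.$$

Hence $\|\mathcal M^m\|\le1/2$ whenever $m+1\ge3\tau/2$. By (5),

$$N(\alpha)\le\lceil3\tau/4-1/2\rceil\le3\tau/4+1/2\le7\tau/8.\qquad\square$$

We can now state the two-sided estimate.

**Theorem 2.1** *Let $W\succ0$ and $T\succeq0$ be real symmetric $n\times n$ matrices, and let $\alpha>0$. Then*

$$\frac1{14\,\delta(\alpha)}\le N(\alpha)\le\frac3{\delta(\alpha)}\tag{11}$$

*and*

$$\delta(\alpha)\le-\log\rho(M(\alpha))\le14\,n\,\delta(\alpha).\tag{12}$$

*Proof* Lemmas 2.2 and 2.3 give (11), because $(2-\sqrt2)/8>1/14$ and $7(2+\sqrt2)/8<3$.

Let $s=-\frac14\log\rho(M(\alpha))$. By (5), $0<s\le\frac14\log2$, so $0.98s\le\tanh s\le s$. The first part of (10) says that $1/\tau\le\tanh s\le2n/\tau$. With Lemma 2.2 this gives

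$$\frac{4\delta}{2+\sqrt2}\le4s\le\frac{8n\delta}{0.98\,(2-\sqrt2)},$$

and (12) follows. □

**Corollary 2.1** *Under the assumptions of Theorem 2.1, the following hold.*

*(i) If $(W',T')$ is $t$-equivalent to $(W,T)$, then $N(\alpha)/(42t)\le N'(\alpha)\le42t\,N(\alpha)$.*

*(ii) For all $\alpha,\beta>0$, we have $N(\beta)\le42\max\{\beta/\alpha,\alpha/\beta\}\,N(\alpha)$.*

*(iii) If $\alpha_\delta$ maximizes $\delta(\alpha)$, then $N(\alpha_\delta)\le42\min_\alpha N(\alpha)$.*

*(iv) If $\alpha_\rho$ minimizes $\rho(M(\alpha))$, then $N(\alpha_\rho)\le14n\min_\alpha N(\alpha)$.*

*Proof* Parts (i)–(iii) follow from (11) and Lemma 2.1(i). For (iv), the first part of (10) gives $\tau(\alpha_\rho)\le2n\,\tau(\alpha)$ for every $\alpha$. Now apply the second part of (10). □

The linear growth in (i) and (ii) cannot be improved. For $n=1$ and $W=T=1$ we have $N(1)=1$, whereas $N(t)\ge t/28$ by Lemma 2.1(ii) and (11).

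Part (ii) limits the value of fine tuning. A geometric grid of ratio $4$ covering an interval contains a parameter whose count is within a factor $84$ of the best count on that interval.

Every test ellipse in (3) gives a lower bound for $N(\alpha)$. For instance, let $T\succ0$, take $\theta=0$, and impose either $w(\pi/4)=0$ or $w(0)=0$. Then

$$\delta(\alpha)\le\tfrac12\min\big\{\alpha^{-1}\lambda_{\min}(W+T),\ \alpha\,\lambda_{\min}(W^{-1}+T^{-1})\big\}.$$

If $t^{-1}W\preceq T\preceq tW$, it follows that $N(\alpha)\ge\sqrt{\kappa(W)}/(7(1+t))$ for every $\alpha$, where $\kappa$ is the spectral condition number. For fixed $t$, the order $\sqrt{\kappa(W)}$ given by [1, Corollary 2.1] is therefore sharp on each such system.

Finally, the choice of norm matters only logarithmically. The residuals are propagated by

$$AM(\alpha)A^{-1}=(\alpha I+W)F_WF_T(\alpha I+W)^{-1}.$$

By submultiplicativity, $N(\alpha)$ and the number of steps needed to halve every Euclidean residual differ by a factor of at most $\lceil\log_2(2\kappa(W))\rceil$.

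## 3 The spectral radius

The factor $n$ in (12) cannot be removed, as Sect. 4.2 will show. However, a spectral radius much smaller than $e^{-\delta}$ does not survive small changes in the data. For $0<\eta\le1$ let

$$\rho_\eta(\alpha)=\max\{\rho(M'(\alpha)):\ (W',T')\text{ is }(1+\eta)\text{-equivalent to }(W,T)\}.$$

The perturbed systems belong to the class (1) and have the same order $n$. They form a compact set, so $\frac12\le\rho_\eta(\alpha)<1$.

We use three classical facts, together with Hadamard's three-circles theorem.

* *Vesentini's theorem* [10, Sect. 6.4]. If $B(\zeta)$ is a holomorphic matrix function, then $\log\rho(B(\zeta))$ is subharmonic.
* *The two-constants theorem* [10, Sect. 4.3]. Let a function be subharmonic near a closed half-disk, at most $0$ on the half-disk, and at most $-c<0$ on its diameter. Then it is at most $-c\,\omega$ inside, where $\omega$ is the harmonic measure of the diameter.
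* *Takagi's factorization* [9, Sect. 4.4]. For every complex symmetric matrix $B$ there is a unit vector $f$ with $Bf=\|B\|\bar f$.

The use of the last fact to construct structured perturbations is known; see [11, 17]. The function $\Theta$ below is, up to conventions, the characteristic function of Sz.-Nagy and Foias [14].

**Theorem 3.1** *Let $W\succ0$ and $T\succeq0$ be real symmetric, let $\alpha>0$, and let $0<\eta\le1$. Then*

$$\frac{\delta(\alpha)}{1+\eta}\le-\log\rho_\eta(\alpha)\le7\,\delta(\alpha)\log\frac{13}\eta.$$

*Proof* The left inequality follows from (12) and Lemma 2.1(i). For the right one, take $\alpha=1$ and put $R=-\log\rho_\eta(1)$ and $\nu=\eta/2$.

Throughout the proof, $E=\operatorname{diag}(E_1,E_2)$ has complex symmetric $n\times n$ blocks. Define

$$\Omega=\tfrac12\operatorname{diag}\big((1+\mathrm i)I,(1-\mathrm i)I\big),\qquad\mathcal F(E)=\mathcal F+\mathcal D\,\Omega E\,\mathcal D,\qquad\ell(E)=\log\rho(\Pi\mathcal F(E)).$$

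*Step 1: if $E$ is real and $\|E\|\le\nu$, then $\ell(E)\le-R/2$.*

Let $(S,j)$ be $(T,1)$ or $(W,2)$, and put $X=(I+S)^{-1}+\frac12D_SE_jD_S$. Then

$$(I+(1-\nu)S)(I+S)^{-2}\preceq X\preceq(I+(1+\nu)S)(I+S)^{-2}.$$

For $s\ge0$ we have

$$\frac1{1+s/(1-\nu)}\le\frac{1+(1-\nu)s}{(1+s)^2},\qquad\frac{1+(1+\nu)s}{(1+s)^2}\le\frac1{1+(1-\nu)s}.$$

Hence $S'=X^{-1}-I$ satisfies $(1-\nu)S\preceq S'\preceq(1-\nu)^{-1}S$. Since $(1-\nu)^{-1}\le1+\eta$, the pair $(W',T')$ so obtained is $(1+\eta)$-equivalent to $(W,T)$.

The identities

$$F_T=-\mathrm iI+(1+\mathrm i)(I+T)^{-1},\qquad F_W=\mathrm iI+(1-\mathrm i)(I+W)^{-1}$$

show that $\mathcal F(E)=\operatorname{diag}(F_{T'},F_{W'})$. The claim now follows from (5).

*Step 2: if $E$ is complex and $\|E\|\le\nu/4$, then $\ell(E)\le-R/4$.*

First suppose only that $\|E\|\le\nu$, so that $\mu=\|\Omega E\|\le1/(2\sqrt2)$. From (4) and $\mathcal D\mathcal F=\mathcal F\mathcal D$ we get

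$$\|\mathcal F(E)h\|^2\le\|h\|^2-(1-2\mu-\mu^2)\|\mathcal Dh\|^2\le\|h\|^2.$$

Thus $\ell(E)\le0$ on the complex ball of radius $\nu$.

Now let $\|E\|\le\nu/4$, and write $E=E'+\mathrm iE''$ with $E',E''$ real symmetric. Both have norm at most $\nu/4$. The function $\zeta\mapsto\ell(E'+\zeta E'')$ is subharmonic and is at most $0$ for $|\zeta|\le3$. By Step 1 it is at most $-R/2$ on $[-3,3]$. In the upper half of this disk, the harmonic measure of the diameter at $\zeta=\mathrm i$ is

$$1-\frac2\pi\arg\frac{3+\mathrm i}{3-\mathrm i}=1-\frac4\pi\arctan\frac13>\frac12.$$

The two-constants theorem proves the claim.

*Step 3: for $|z|>e^{-R/4}$, the matrix $\Gamma(z)=\mathcal D\Phi(z)$ satisfies $\|\Gamma(z)\|<4\sqrt2/\nu$.*

The matrix $\Gamma(z)=\mathcal D(z\Pi-\mathcal F)^{-1}\mathcal D$ is defined in this region and is complex symmetric. Suppose that $s=\|\Gamma(z)\|\ge4\sqrt2/\nu$. Choose a unit vector $f=(f_1,f_2)$ with $\Gamma(z)f=s\bar f$. Put

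$$\Delta=\operatorname{diag}(\Delta_1,\Delta_2),\qquad\Delta_j=\frac{f_jf_j^T}{s\|f_j\|^2},$$

with $\Delta_j=0$ if $f_j=0$. Then $\Delta\Gamma(z)f=f$. The matrix $E=\Omega^{-1}\Delta$ has complex symmetric blocks and norm $\sqrt2/s\le\nu/4$.

The vector $h=\Phi(z)f$ is nonzero, because $\mathcal Dh=s\bar f$. It satisfies

$$(z\Pi-\mathcal F(E))h=\mathcal Df-\mathcal D\Delta\Gamma(z)f=0.$$

So $z$ is an eigenvalue of $\Pi\mathcal F(E)$, contrary to Step 2.

*Step 4: conclusion.*

Let $\Theta(z)=\Gamma(z)-\mathcal F^*$. It is holomorphic for $|z|>e^{-R/4}$, and by Step 3,

$$\|\Theta(z)\|\le1+8\sqrt2/\eta\le13/\eta$$

in that region. By (4), the matrix

$$\begin{pmatrix}\mathcal F&\mathcal D\\\mathcal D&-\mathcal F^*\end{pmatrix}$$

is unitary. It maps $(\Phi(z)f,f)$ to $(z\Pi\Phi(z)f,\Theta(z)f)$. Therefore

$$\|\Theta(z)f\|^2=\|f\|^2+(1-|z|^2)\|\Phi(z)f\|^2.\tag{13}$$

In particular, $\|\Theta(z)\|=1$ on the unit circle.

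Fix a unit vector $f$ and a point $z_0$ with $|z_0|=1$. Apply the three-circles theorem to $\Theta(z)f$, letting the inner radius decrease to $e^{-R/4}$. By (13), for $0<s<R/4$,

$$\tfrac12\log\big(1+(1-e^{-2s})\|\Phi(e^{-s}z_0)f\|^2\big)\le\frac{4s}R\log\frac{13}\eta.$$

Divide by $s$ and let $s\downarrow0$. Then maximize over $f$ and $z_0$, which gives $\tau\le(4/R)\log(13/\eta)$. Lemma 2.2 and the inequality $4/(2-\sqrt2)<7$ finish the proof. □

Taking $\eta=1$ shows that an upper bound on $\rho(M(\alpha))$ valid for all pairs $2$-equivalent to $(W,T)$ cannot be smaller than $e^{-18\delta(\alpha)}$. The bound $e^{-\delta(\alpha)/2}$ is valid for all those pairs.

## 4 Examples

The examples in this section are analytic and use no numerical computation.

### 4.1 Two examples of order three

*Example 4.1 (The one-step norm does not determine the count.)* Let $U$ be a fixed real orthogonal $3\times3$ matrix with no zero entry. Take

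$$\alpha=1,\qquad W=\operatorname{diag}(\varepsilon,1,\varepsilon^{-1}),\qquad T=UWU^T.$$

We claim that $\|F_WF_T\|\to1$ as $\varepsilon\to0$, while $N(1)$ remains bounded.

The limit of $F_T$ maps $\operatorname{span}(Ue_1,Ue_3)$ isometrically onto itself. The limit of $F_W$ is isometric on $\operatorname{span}(e_1,e_3)$. These two planes intersect nontrivially, which proves the first claim.

Suppose that $\delta(1)\to0$ along a sequence of values of $\varepsilon$ tending to zero. A subsequence of minimizers in (3) then converges to an angle $\theta$ and a unit ellipse $w$ with

$$w(0)\in\mathbb RUe_1,\quad w(\pi/4)\in\mathbb RUe_3,\quad w(\theta)\in\mathbb Re_1,\quad w(\theta+\pi/4)\in\mathbb Re_3.$$

The linear span of this ellipse is generated by the first two vectors, and also by the last two. It therefore contains $Ue_1$ or $Ue_3$, and it is orthogonal to $e_2$. This contradicts the choice of $U$. Thus $\delta(1)$ stays away from zero, and (11) proves the second claim.

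*Example 4.2 (Corollary 2.1(ii) fails for HSS.)* The HSS iteration for (1) contracts in the norm $\|(\alpha I+\mathrm iT)x\|$. In the corresponding coordinates its iteration matrix is

$$(\alpha I-W)(\alpha I+W)^{-1}(\alpha I-\mathrm iT)(\alpha I+\mathrm iT)^{-1}.$$

Let $N_{\rm HSS}(\alpha)$ be the first power at which this matrix has norm at most $1/2$. Take the positive definite matrices

$$W=\operatorname{diag}(\varepsilon,\varepsilon^{-1},1),\qquad T=\begin{pmatrix}4&-2&1\\-2&3/2&-1\\1&-1&2\end{pmatrix}.$$

As $\varepsilon\to0$, the iteration matrix tends to a contraction. A number $z$ with $|z|=1$ is an eigenvalue of this limit exactly when

$$\operatorname{diag}\Big(1,-1,\frac{\alpha-1}{\alpha+1}\Big)(\alpha I-\mathrm iT)x=z(\alpha I+\mathrm iT)x$$

has a solution $x\ne0$. Comparing norms shows that the third components of both $(\alpha I\pm\mathrm iT)x$ vanish. Hence $x_3=(Tx)_3=0$, and $x$ is a multiple of $(1,1,0)^T$. The remaining equations are

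$$z=\frac{\alpha-2\mathrm i}{\alpha+2\mathrm i}=-\frac{\alpha+\mathrm i/2}{\alpha-\mathrm i/2}.$$

They are consistent if and only if $\alpha=1$.

By continuity of each fixed matrix power, $N_{\rm HSS}(1)\to\infty$ as $\varepsilon\to0$. For every fixed $\alpha\ne1$, on the other hand, $N_{\rm HSS}(\alpha)$ remains bounded. So the modification introduced in [1], besides making the inner matrices real, removes such isolated bad parameters.

### 4.2 A misleading spectral radius

The next result shows that the factor $n$ in (12) and in Corollary 2.1(iv), and the logarithm in Theorem 3.1, have the correct order.

**Theorem 4.1** *There is an absolute constant $c>0$ with the following properties.*

*(i) For every even $n\ge34$ there are real symmetric positive definite $W,T$ of order $n$ such that $-\log\rho(M(1))\ge cn\,\delta(1)$. For the same pair, $\rho(M(\alpha))$ attains its minimum over $\alpha>0$, and every minimizer $\alpha_\rho$ satisfies*

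$$N(\alpha_\rho)\ge cn\min_{\alpha>0}N(\alpha).$$

*(ii) For every sufficiently small $\eta>0$ there are real symmetric positive definite $W,T$ such that*

$$-\log\rho_\eta(1)\ge c\,\delta(1)\log(1/\eta).$$

*Proof* We write $R(\alpha)=-\log\rho(M(\alpha))$ for the pair under discussion. The integer $m\ge16$ is fixed first, and then $\varepsilon\to0$.

*Construction.* Let $\Sigma$ be the $m\times m$ lower shift matrix, and let $L=(I+\Sigma)(I-\Sigma)^{-1}$. This lower triangular matrix has ones on the diagonal and twos below it. Its Hermitian part is therefore $\mathbf1\mathbf1^T$.

Diagonalize the skew-Hermitian part of $L$ unitarily, choosing the phases of the eigenvectors so that $\mathbf1$ has real coordinates. This shows that $L$ is unitarily similar to $G+\mathrm iH_0$. Here $H_0$ is real diagonal, and $G\succeq0$ is real of rank one with $\|G\|=m$. Put

$$H=\tfrac12(G-\sqrt3H_0),\qquad\Xi=\tfrac\pi4I+\varepsilon H,\qquad U(\Xi)=\begin{pmatrix}\cos\Xi&-\sin\Xi\\\sin\Xi&\cos\Xi\end{pmatrix},$$

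and define

$$T=\operatorname{diag}\big(\varepsilon G+\varepsilon^2I,\ (m/\varepsilon)I\big),\qquad W=U(\Xi)\,T\,U(\Xi)^T.\tag{14}$$

*Expansion of the iteration matrix.* For a scalar $\theta$, let

$$Y(\theta)=U(\theta)\operatorname{diag}(1,\mathrm i)\,U(\theta)^T\operatorname{diag}(1,-\mathrm i).$$

Set $U_0=U(\pi/4)\otimes I$ and $\Lambda=\operatorname{diag}\big((1+\mathrm i)G/\alpha,\ (1-\mathrm i)(\alpha/m)I\big)$. We have

$$F_T=\operatorname{diag}(I,-\mathrm iI)(I-\varepsilon\Lambda)+O(\varepsilon^2),\qquad F_W=U(\Xi)\overline{F_T}\,U(\Xi)^T.$$

Uniformly for $\alpha$ in compact subsets of $(0,\infty)$, it follows that

$$F_WF_T=(I-\varepsilon U_0\overline\Lambda U_0^T)\Big(Y(\tfrac\pi4)\otimes I+\varepsilon\,\tfrac{dY}{d\theta}(\tfrac\pi4)\otimes H\Big)(I-\varepsilon\Lambda)+O(\varepsilon^2).\tag{15}$$

The unitary matrix $Y(\theta)$ has determinant $1$ and trace $2\cos^2\theta$. Its eigenvalues are $e^{\pm\mathrm i\varphi}$ with $\cos\varphi=\cos^2\theta$. At $\theta=\pi/4$ this gives $\varphi=\pi/3$ and $d\varphi/d\theta=2/\sqrt3$.

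Let $\xi_\pm$ be the corresponding unit eigenvectors. At $\theta=\pi/4$, the $(1,1)$ entries of $Y$ and $U^TYU$ are $(1+\mathrm i)/2$ and $(1-\mathrm i)/2$. Taking imaginary parts in the spectral decomposition gives

$$|e_1^T\xi_\pm|^2=\tfrac12\big(1\pm\tfrac1{\sqrt3}\big),\qquad|e_1^TU(\tfrac\pi4)^T\xi_\pm|^2=\tfrac12\big(1\mp\tfrac1{\sqrt3}\big).$$

The compression of the coefficient of $\varepsilon$ in (15) to $\xi_\pm\otimes\mathbb C^m$ is therefore $-e^{\pm\pi\mathrm i/3}K_\pm$, where

$$K_\pm=\Big(1\pm\frac{\mathrm i}{\sqrt3}\Big)\Big(\frac G\alpha+\frac\alpha mI\Big)\mp\frac{2\mathrm i}{\sqrt3}H,\qquad K_-=\overline{K_+}.$$

We use the following standard perturbation result [13, Chap. V]. Let $B_0$ be normal with an eigenvalue $\lambda$, and let $B_1$ range over a bounded set. The eigenvalues of $B_0+\varepsilon B_1$ near $\lambda$ are $\lambda+\varepsilon\mu$, where $\mu$ runs over the eigenvalues of a matrix within $O(\varepsilon)$ of the compression of $B_1$ to the eigenspace of $\lambda$. The error is uniform in $B_1$.

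Applied to (15), this gives, locally uniformly in $\alpha$,

$$\varepsilon^{-1}R(\alpha)\to R_0(\alpha):=\min\{\operatorname{Re}s:\ s\in\mathrm{sp}(K_+)\}.\tag{16}$$

*The limiting rate.* Put $\gamma=1+(1+\mathrm i/\sqrt3)(\alpha^{-1}-1)$. Then

$$K_+=\gamma G+\mathrm iH_0+(1+\mathrm i/\sqrt3)(\alpha/m)I,$$

and $\gamma G+\mathrm iH_0$ is unitarily similar to $L+(\gamma-1)\mathbf1\mathbf1^T$. The characteristic polynomial of the latter matrix is affine in $\gamma$. The matrix equals $L$ at $\gamma=1$ and $-L^T$ at $\gamma=-1$, so the polynomial is

$$\tfrac12(1+\gamma)(s-1)^m+\tfrac12(1-\gamma)(s+1)^m.$$

Its roots are $s=(1+\omega)/(1-\omega)$, where $\omega^m=(\gamma-1)/(\gamma+1)$.

For $\alpha=1$, all the roots equal $1$. For $\alpha\ge2$,

$$1<\Big|\frac{\gamma+1}{\gamma-1}\Big|^2=1+\frac{3\alpha}{(\alpha-1)^2}\le7.$$

Some $\omega$ has $\operatorname{Re}\omega\le0$, and the corresponding root satisfies

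$$\operatorname{Re}s\le\frac{1-|\omega|^2}{1+|\omega|^2}\le\log\frac1{|\omega|}\le\frac{\log7}{2m}<\frac1m.$$

Thus

$$R_0(1)=1+\frac1m,\qquad R_0(\alpha)<\frac{\alpha+1}m\quad(\alpha\ge2).\tag{17}$$

For small $\varepsilon$ we have $R(2)\le3\varepsilon/m$. By (12) and Lemma 2.1(i),

$$\delta(\alpha)\le12\varepsilon/m\qquad(\tfrac12\le\alpha\le2).\tag{18}$$

*Proof of (i).* Append two diagonal entries, $\varepsilon m/32$ and $2/\varepsilon$, to both $W$ and $T$. The order becomes $n=2m+2$. The rate $R(\alpha)$ becomes the minimum of the rates of the three blocks, so (18) still holds.

A scalar block $W=T=s$ has rate

$$\log\Big(1+\frac{2\alpha s}{\alpha^2+s^2}\Big)\le2\min\{s/\alpha,\alpha/s\}.$$

The rates of the two new blocks are therefore at most $\varepsilon m/(16\alpha)$ and $\varepsilon\alpha$. For fixed $\alpha$ they are asymptotic to these values. Together with (16) and (17), this gives $R(1)/\varepsilon\to1$.

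For small $\varepsilon$ we also have $R(\alpha)\le\varepsilon/2$ outside $(1/2,2)$. For $\alpha\le1/2$ and for $\alpha\ge m/4$, this follows from the new blocks. For $2\le\alpha\le m/4$, it follows from (16) and (17).

Hence minimizers of $\rho(M(\alpha))$ exist, and all of them lie in $[1/2,2]$. By (18) and (11),

$$R(1)\ge\frac m{24}\,\delta(1),\qquad N(\alpha_\rho)\ge\frac m{168\,\varepsilon}.$$

Now take $\alpha=m/4$ and let $Q=\operatorname{diag}(0,I)$. On the block (14),

$$Z_T+Z_W\succeq\big(\tfrac14-o(1)\big)\,\varepsilon\,\big(Q+U(\Xi)QU(\Xi)^T\big).$$

The least eigenvalue of the last factor tends to $1-1/\sqrt2$. On the two scalar blocks, $Z_T+Z_W$ is asymptotic to $\varepsilon/4$ and $m\varepsilon/4$. Lemma 2.1(ii) therefore gives $\delta(m/4)\ge\varepsilon/28$ for small $\varepsilon$. By (11), $N(m/4)\le84/\varepsilon$, which proves (i).

*Proof of (ii).* Use the pair (14) with $\alpha=1$ and $m=\lfloor\log_6(1/\eta)\rfloor$. Take $\eta$ so small that $m\ge16$ and $6m\eta<5^{-m}$.

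Let $(W',T')$ be any $(1+\eta)$-equivalent pair. Since inversion reverses the Loewner order, for $S=W$ and $S=T$ we have

$$\|(I+S')^{-1}-(I+S)^{-1}\|\le\eta\max_{s\in\mathrm{sp}(S)}\frac s{(1+s)^2}\le2m\eta\varepsilon.$$

So $F_WF_T$ changes by at most $6m\eta\varepsilon$ in norm, and the compressions $K_\pm$ change by at most $6m\eta$.

At $\alpha=1$, the matrix $K_+$ is unitarily similar to $L+(1+\mathrm i/\sqrt3)m^{-1}I$. For $|s-1|\ge1/2$ we have $|s+1|\le5|s-1|$, and hence

$$\|(sI-L)^{-1}\|=\big\|(I-\Sigma)\big((s-1)I-(s+1)\Sigma\big)^{-1}\big\|\le4\sum_{j=0}^{m-1}5^j<5^m.$$

Consequently, after any perturbation of norm less than $5^{-m}$, all eigenvalues of $K_\pm$ have real part greater than $1/2+1/m$.

The uniform perturbation result quoted above now gives $-\log\rho_\eta(1)\ge\varepsilon/2$ for small $\varepsilon$. By (18), this is at least $m\,\delta(1)/24$, which proves (ii). □

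## 5 Concluding remarks

For each system of the form (1), the number $\delta(\alpha)$ determines the MHSS iteration count within a factor $42$. It also determines the best bound on the asymptotic rate that is stable under relative perturbations of a fixed size, up to a constant depending only on that size. These statements carry over to the preconditioned method of [2], with a real symmetric preconditioner $V\succ0$, when they are applied to $V^{-1/2}WV^{-1/2}$ and $V^{-1/2}TV^{-1/2}$.

The results concern the stationary iteration with exact inner solves and the worst initial error. They give no lower bound for Krylov acceleration or for varying parameters. We have not optimized the numerical constants, and we do not claim that evaluating $\delta(\alpha)$ is cheaper than solving (1). Lemma 2.1 does allow it to be estimated from any spectrally equivalent model problem, by a formula in the eigenvalues when the model matrices commute.
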